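# Sharp Dimension Bounds for LTGE Embeddings under Snapshot Merging

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The temporal graph embedding LTGE divides time into snapshots, takes the logarithm of each node's weight in each snapshot, and factorizes the resulting matrix. Weights add when snapshots are merged, but their logarithms do not. In this paper, we ask how many dimensions the embedding needs after the snapshot length changes. We prove matching worst-case bounds over multigraphs of arbitrary size, for every fixed $d\ge2$. The bounds assume that the non-zero entries lie in $[L,2L]$ for some $L\ge1$, which is typical with Unix timestamps. If the matrix has rank $d$ and groups of $b\ge2$ snapshots are merged, relative Frobenius error $\varepsilon$ takes
$$\Theta\big(\varepsilon^{-2(d-1)/3}\min\{\ln b,\ \varepsilon^{-2/3}\}\big)$$
dimensions. If instead the weights are a sum of $d$ nonnegative rank-one patterns, a property that survives merging, the answer is $\Theta(\varepsilon^{-2(d-1)/(d+1)})$. This exponent is below $2$ for every $d$. Finally, with no assumption on rank or range, merging reduces the similarity mass captured by $r$ dimensions by a factor of at most $b\sqrt r$, which is tight up to an absolute constant.

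## 1 INTRODUCTION

Temporal graphs record timestamped interactions such as messages and purchases, and node embeddings make these records usable for prediction. Song et al. [1] proposed LTGE, an embedding that scales to a billion edges. It builds a node-by-snapshot *temporal matrix* whose entries are logarithms of sums of timestamps, and returns a truncated singular value decomposition (SVD) of it. The Gram matrix of its rows is their similarity measure, TPASim.

The snapshot length is a free parameter. In [1], the number of snapshots is tuned over $100,200,\dots,1600$, so each choice arises from the next by merging pairs. The incremental version of LTGE keeps the length fixed, so on a growing graph it can stay in this range only if snapshots are merged.

However, merging acts nonlinearly on the temporal matrix, because two non-zero entries $x,y$ become $\ln(e^x+e^y)$. This raises two questions. *If $d$ dimensions represent the daily snapshots exactly, how many do the weekly snapshots need? Which graphs are cheap to embed at every snapshot length?*

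We answer both for *regular* temporal matrices, whose non-zero entries lie in $[L,2L]$ for some $L\ge1$. In the first two results below, $d\ge2$ is fixed, $\varepsilon$ is the relative Frobenius error, and the worst case is over multigraphs of any size. Our contributions are as follows.

- Merging groups of $b\ge2$ snapshots of a regular rank-$d$ matrix requires $\Theta(\varepsilon^{-2(d-1)/3}\min\{\ln b,\varepsilon^{-2/3}\})$ dimensions (Theorem 4.1). Merging pairs already gives an exponent linear in $d$. The cost then grows with the number of doublings until it saturates.
- A regular matrix whose weights have nonnegative rank at most $d$ requires $\Theta(\varepsilon^{-2(d-1)/(d+1)})$ dimensions (Theorem 5.1). One set of node features serves all merged matrices that are regular with the same $L$.
- For an arbitrary temporal matrix, merging reduces the trace of TPASim captured by $r$ dimensions by a factor of at most $b\sqrt r$, and this order is attained (Theorem 6.1).

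**Roadmap.** Section 2 discusses earlier work and Section 3 formulates the problem. Sections 4, 5 and 6 prove the three results. Section 7 concludes.

## 2 RELATED WORK

**Entrywise Logarithms.** Liang et al. [2] and Jiang et al. [3] give streaming algorithms for low-rank approximation of log-transformed matrices. Examples in [2] show that the logarithm can raise or lower the exact rank. Mixtures of softmaxes [4] use log-sum-exp to raise it, and the limiting max-plus factorizations are studied in [5]. To our knowledge, the worst-case *approximate* rank has not been determined for either of our models.

**Function-Generated Matrices.** Cell decompositions for Lipschitz latent variable models [6, 7] give $O(\varepsilon^{-d})$ dimensions with $d$ latent coordinates. Bounds for analytic kernels [8, 9] depend on derivative estimates that deteriorate as $L$ grows. For max-plus factorizations, rounding and the factorization norm of boxes [10] give $\varepsilon^{-2}\log^{O(d)}(1/\varepsilon)$. Our bounds are uniform in $L$ and improve these exponents to the optimal ones.

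**Widths of Function Classes.** Konovalov and Maiorov [11] determine the $L_1$ widths of convex Lipschitz functions. Siegel and Xu [12] prove that ReLU ridge functions in $m$ variables have $L_2$ width of order $r^{-3/(2m)}$ for Lebesgue measure. This is the closest result to Theorem 4.1. We additionally handle arbitrary node distributions and arbitrarily many merged terms, and we find the transition in $\ln b$. Lemma 4.2 adapts the nets of Dudley and of Bronshtein and Ivanov [13]. Lemma 4.4 is a restricted-slope version of the lower bound in [12]. Section 5 uses the Gumbel identity [14] and the frequency splitting of hyperbolic cross approximation [15].

**Entrywise Domination.** Schatten norms need not be monotone under entrywise domination [16]. Section 6 quantifies this for the top $r$ singular values. Its argument is related to the local-to-global lemma of [17] and the tensor squaring in [18].

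## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

A temporal graph is a multigraph whose edges carry real timestamps larger than $1$. Its time span is divided into $k$ snapshots of equal length. The weight $w(v,j)$ is the sum of the timestamps of the edges at node $v$ in snapshot $j$. The temporal matrix has $\mathbf W[v,j]=\ln w(v,j)$ if $w(v,j)>0$, and $\mathbf W[v,j]=0$ otherwise. For $b$ dividing $k$, let $\mathbf W^{(b)}$ be the temporal matrix after merging consecutive groups of $b$ snapshots.

**Notations.** We write $(\mathbf M)_r$ for the rank-$r$ truncated SVD, $\sigma_i(\mathbf M)$ for the singular values, and $\operatorname{rms}(\mathbf M)$ for the root mean square of the entries. The embedding dimension is $r$, while $d$ measures the structure of the graph. Constants in $O$, $\Theta$, $\lesssim$ and $\gtrsim$ depend only on $d$.

*Definition 3.1.* A temporal matrix is **regular** if its non-zero entries lie in $[L,2L]$ for some $L\ge1$.

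For example, suppose that all timestamps are between $10^9$ and $2\cdot10^9$ and all degrees are at most $5\cdot10^8$. Then the matrix is regular at every snapshot length, with $L=\ln 10^9$.

### 3.2 Embedding Dimension

With its scale parameter set to $1$, LTGE returns $\mathbf Z=\mathbf U_r\mathbf\Sigma_r$ from the SVD of $\mathbf W$. For the TPASim matrix $\mathbf S=\mathbf W\mathbf W^\top$, the error $\mathbf S-\mathbf Z\mathbf Z^\top$ is positive semidefinite with trace $\|\mathbf W-(\mathbf W)_r\|_F^2$.

*Definition 3.2.* For $0<\varepsilon\le1/2$, let $r_\varepsilon(\mathbf W)$ be the least $r$ with $\|\mathbf W-(\mathbf W)_r\|_F\le\varepsilon\|\mathbf W\|_F$.

Thus $r_\varepsilon$ is the dimension at which LTGE reproduces TPASim with relative trace-norm error $\varepsilon^2$. A non-zero matrix has $r_\varepsilon\ge1$, so our lower bounds need proof only for small $\varepsilon$. The following lemma lets us construct matrices in place of graphs.

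**Lemma 3.3.** *If $\mathbf X$ has $k$ columns and each entry is $0$ or at least $2\ln(k+3)$, then $\mathbf X$ with every row duplicated is a temporal matrix.*

*Proof.* Let snapshot $j$ be $[j+2,j+3)$, and create nodes $v,v'$ for each row $v$. For a non-zero entry, put $w=e^{\mathbf X[v,j]}$ and $N=\lfloor w/(j+2)\rfloor\ge j+3$. Join $v$ and $v'$ by $N$ edges with timestamp $w/N$, which lies in snapshot $j$. □

Duplicating every row preserves regularity, rank, nonnegative rank of the weights, and $r_\varepsilon$.

## 4 MERGING A LOW-RANK TEMPORAL MATRIX

**Example.** Index nodes by $x\in[0,1]$. For each of many values $y\in[0,1]$, take two consecutive snapshots with columns $\Lambda(2+x)$ and $\Lambda(2+y)$. This matrix has rank two. For large $\Lambda$, merging the pairs gives approximately $\Lambda(2+\max\{x,y\})$, whose rank is unbounded.

**Theorem 4.1.** *Fix $d\ge2$. For all $b\ge2$ and $0<\varepsilon\le1/2$, the maximum of $r_\varepsilon(\mathbf W^{(b)})$ over regular temporal matrices $\mathbf W$ of rank at most $d$ is*
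$$\Theta\big(\varepsilon^{-2(d-1)/3}\min\{\ln b,\ \varepsilon^{-2/3}\}\big).$$

### 4.1 Upper Bound

We first approximate many convex functions on one common partition of the nodes.

**Lemma 4.2.** *Let $1\le m\le d$, and let $x_v\in\mathbb R^m$ be finitely many points of norm $O(1)$. Let $f_j,g_j$ be finitely many pairs of smooth real functions on $\mathbb R^m$ with*
$$\|\nabla g_j\|=O(1),\qquad -\nabla^2g_j\preceq\nabla^2f_j\preceq\nabla^2g_j .$$
*For $0<h\le1$, the matrix $(f_j(x_v))$ has an approximation of rank $O(h^{-m})$ with rms error $O(h^{3/2})$.*

*Proof.* Each $g_j$ is convex. Let $\bar g$ be their average. The points $x_v+\nabla\bar g(x_v)$ lie in a bounded set, which we cut into $O(h^{-m})$ cells of diameter at most $h$. Group the nodes by cell and choose a representative $x_0$ in each group. For $x$ in that group, put
$$B_j=\langle x-x_0,\nabla g_j(x)-\nabla g_j(x_0)\rangle\ge0 .$$
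Expanding the squared distance between the images of $x$ and $x_0$ gives
$$\|x-x_0\|^2+2\operatorname{avg}_jB_j\le h^2 .$$
Hence $B_j\lesssim\|x-x_0\|\le h$ for every $j$, and $\operatorname{avg}_jB_j^2\lesssim h^3$.

Replace $f_j$ on the group by its tangent at $x_0$. By the Hessian condition, the Taylor remainder at $x$ is at most $B_j$ in absolute value. The tangents form a matrix of rank at most $m+1$ on each group. □

This lemma will give $O(\varepsilon^{-2d/3})$ for every $b$. The next one saves a coordinate by using analyticity along rays from the origin.

**Lemma 4.3.** *Let $L\ge1$, and let $z_v,y_j\in\mathbb R^d$ have norm $O(1)$. Suppose that $\langle z_v,y_0\rangle\in[1,2]$ for one vector $y_0$ and all $v$. For a finite family of index sets $J$ with $1\le|J|\le b$, put*
$$F_J(z)=\frac1L\ln\sum_{j\in J}e^{L\langle z,y_j\rangle}.$$
*For $0<h\le1$, the matrix $(F_J(z_v))$ has an approximation of rank $O(h^{-(d-1)}\ln b)$ with rms error $O(h^{3/2})$.*

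*Proof.* Write $z_v=s_vx_v$ with $s_v=\langle z_v,y_0\rangle$. The $x_v$ form a bounded subset of the hyperplane $\langle x,y_0\rangle=1$. We identify this hyperplane isometrically with $\mathbb R^{d-1}$, placing the origin at one of the $x_v$. Let $\delta=1/(4\ln b)<1/2$. Split the nodes into $O(\ln b)$ parts, each satisfying $|s_v-s_0|\le\delta/2$ for some $s_0\in[1,2]$. It suffices to achieve rank $O(h^{-(d-1)})$ on one part.

Fix $J$. Put $\ell_j=\langle x,y_j\rangle$, $\ell_*=\max_{j\in J}\ell_j$ and $Z(x,s)=\sum_{j\in J}e^{Ls\ell_j}$. Consider complex $s=\sigma+it$ with $|s-s_0|\le\delta$, so that $\sigma\ge1/2\ge|t|$.

The probabilities $\mu_j=e^{L\sigma\ell_j}/Z(x,\sigma)$ satisfy $L\sigma(\ell_*-\ell_j)\le-\ln\mu_j$, and their entropy is at most $\ln b$. Therefore
$$\Big|\sum_j\mu_je^{itL(\ell_j-\ell_*)}-1\Big|\le|t|\sum_j\mu_jL(\ell_*-\ell_j)\le\frac{\delta\ln b}{\sigma}\le\frac12 .$$
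It follows that
$$|Z(x,s)|\ge Z(x,\sigma)/2. \tag{1}$$
Thus $G(x,s)=L^{-1}\ln Z(x,s)$ has a branch that is real for real $s$, holomorphic in $s$ and smooth in $x$. Its second derivative in a direction $e$ of the hyperplane is
$$\partial_e^2G(x,s)=\frac{Ls^2}{2Z(x,s)^2}\sum_{j,j'\in J}e^{Ls(\ell_j+\ell_{j'})}\langle e,y_j-y_{j'}\rangle^2 .$$
By (1) and $|s|^2\le2\sigma^2$,
$$|\partial_e^2G(x,s)|\le8\,\partial_e^2G(x,\sigma). \tag{2}$$

Expand $G(x,s)=\sum_{n\ge0}c_n(x)\,((s-s_0)/\delta)^n$. The coefficients are real, and Cauchy's formula gives
$$c_n(x)=\frac1{2\pi}\int_0^{2\pi}G(x,s_0+\delta e^{i\phi})e^{-in\phi}\,d\phi .$$
By (2), each $c_n$ satisfies the hypothesis of Lemma 4.2 when paired with
$$g(x)=\frac8{2\pi}\int_0^{2\pi}G(x,s_0+\delta\cos\phi)\,d\phi ,$$
whose gradient is $O(1)$. Inequality (1) also gives $|\partial_sG(x_v,s)|\le2\max_j|\ell_j|=O(1)$, so $|c_n(x_v)|=O(1)$ for $n\ge1$.

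Let $\mathbf C_n$ collect the values $c_n(x_v)$ over all $v$ and $J$, and set $h_n=2^{n/3}h$. If $h_n\le1$, Lemma 4.2 approximates $\mathbf C_n$ with rank $O(h_n^{-(d-1)})$ and error $O(h_n^{3/2})$. If $h_n>1$, the zero matrix achieves this error.

Multiply row $v$ of the $n$-th approximation by $((s_v-s_0)/\delta)^n$, which has modulus at most $2^{-n}$, and sum over $n$. The ranks sum to $O(h^{-(d-1)})$ because $d\ge2$. The errors sum to $O(\sum_n2^{-n}2^{n/2}h^{3/2})=O(h^{3/2})$. □

*Proof of the upper bound in Theorem 4.1.* Among the columns of $\mathbf W$, choose a basis of the column space with maximum volume. By Cramer's rule,
$$\mathbf W[v,j]=L\langle z_v,y_j\rangle,\qquad z_v\in[0,2]^d,\quad y_j\in[-1,1]^d .$$
Partition the nodes into $O(1)$ classes according to cubes of side $1/(2d)$ containing $z_v$. Two rows in one class differ by at most $L/2$ in each entry, so by regularity they have the same support.

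Fix a class with non-empty support. Any column of the support can serve as $y_0$ in Lemma 4.3. A group of snapshots that misses the support gives a zero column on this class. A group that meets it in a non-empty set $J$ gives the column $LF_J(z_v)\ge L$. It therefore suffices to approximate $(F_J(z_v))$ with rms error $\varepsilon$.

Take $h=c\,\varepsilon^{2/3}$ with $c$ small. Each $F_J$ is convex with bounded gradient, so Lemma 4.2 with $f_J=g_J=F_J$ gives rank $O(h^{-d})$. Lemma 4.3 gives rank $O(h^{-(d-1)}\ln b)$. Take the smaller bound and sum over the classes. □

### 4.2 Lower Bound

Merging two large columns produces a kink along a hyperplane through the origin. Repeating one column $N$ times shifts the hyperplane by $\ln N$. The next lemma measures the effect of a limited range of such shifts.

Let $1\le m\le d$, and let $A\subseteq[0,1]^{m-1}$ be a box of volume $\omega>0$, with $\omega=1$ if $m=1$. Put $Q=[1,3/2]^m$ and $P=[0,2d]\times A$. For $x\in Q$ and $a\in P$, define
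$$t(x,a)=x_1-a_1+\sum_{i=2}^ma_ix_i .$$
Divide each of $Q$ and $P$ by a uniform grid into $O(h^{-2m})$ boxes with sides at most $h^2$. Let $\mathbf K$ contain the values $t_+=\max\{t,0\}$ at the box centers.

**Lemma 4.4.** *There is $c=c(d)>0$ such that, for $h\le c$, every matrix $\mathbf K'$ of rank at most $c\,\omega h^{-m}$ satisfies $\operatorname{rms}(\mathbf K-\mathbf K')\ge c\,h^{3/2}$.*

*Proof.* The step function defined by $\mathbf K$ is uniformly within $O(h^2)$ of $t_+$. It thus suffices to prove the bound for the kernel $t_+$ in $L^2(Q\times P)$, with Lebesgue measure on $Q$ and uniform probability measure on $P$.

Apply the forward difference of order $m+2$ and step $h$ in $x_1$, and restrict to $x_1\le5/4$. This operation has norm at most $2^{m+2}$ and does not increase rank. It turns $t_+$ into $T=h\,\psi(t/h)$, where $\psi$ is the $m$-th unit difference of a hat function. In particular, $\psi$ is non-zero and supported on $[-m-2,0]$, and $|\hat\psi(\eta)|\lesssim\min\{1,|\eta|^m\}$.

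As $a_1$ ranges over $[0,2d]$, the ratio $t/h$ covers the support of $\psi$. Hence $\|T\|_{HS}^2\gtrsim h^3$.

To bound the operator norm, take a function $\varphi(x)$, extended by zero. Apply Plancherel's theorem in $a_1$, and enlarge the range of $a'=(a_2,\dots,a_m)$ to $\mathbb R^{m-1}$. This gives
$$\|T^*\varphi\|^2\lesssim\frac{h^4}{\omega}\iint|\hat\psi(h\eta)|^2|\hat\varphi(\eta,\eta a')|^2\,da'\,d\eta
=\frac{h^4}{\omega}\iint\frac{|\hat\psi(h\eta)|^2}{|\eta|^{m-1}}|\hat\varphi(\eta,\zeta)|^2\,d\zeta\,d\eta
\lesssim\frac{h^{m+3}}{\omega}\|\varphi\|^2 .$$
The squared distance from $T$ to the kernels of rank $r$ is at least $\|T\|_{HS}^2-r\|T\|^2$. This is $\gtrsim h^3$ when $r\le c\,\omega h^{-m}$. □

*Proof of the lower bound in Theorem 4.1.* Let $\Lambda=\max\{C/h,\ln b\}$, where $C\ge1$ is a constant chosen below. We take $\mathbf K$ as follows, and attach numbers $N$ and $\lambda$ to each column $a$.

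- If $b\le4$, take $m=d-1$ and $A=[0,1]^{d-2}$. Set $x_d=1$, $a_d=0$, $N=1$ and $\lambda=\Lambda$.
- If $b\ge5$, take $m=d$, $\omega=\ln(b-1)/(2\Lambda)$ and $A=[0,1]^{d-2}\times[\omega,2\omega]$. Then $2\le e^{\Lambda a_d}\le b-1$. Set $N=\lfloor e^{\Lambda a_d}\rfloor$ and $\lambda=(\ln N)/a_d$.

In both cases $N=e^{\lambda a_d}\le b-1$ and $\Lambda/2\le\lambda\le\Lambda$. Define
$$u(x,a)=\frac{t(x,a)}{x_d}-a_d=\frac{x_1-a_1+\sum_{2\le i<d}a_ix_i}{x_d},$$
so that $|u|\le2d$.

Let $B=30d\Lambda$. For each column $a$ of $\mathbf K$, create a group of $b$ snapshots. It consists of $N$ copies of the column $B/x_d+\lambda u$, one column $B/x_d$, and $b-1-N$ zero columns. Every column is linear in $(1,x_1,\dots,x_{d-1})/x_d$, so the matrix $\mathbf W$ has rank at most $d$. Its non-zero entries lie in $[18d\Lambda,32d\Lambda]$, so it is regular. It has $O(bh^{-2d})$ columns, so Lemma 3.3 applies for small $h$.

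The merged entries are
$$\mathbf W^{(b)}[x,a]=B/x_d+\ln\big(1+e^{\lambda t/x_d}\big)=O(\Lambda).$$
Subtract the rank-one term $B/x_d$, multiply row $x$ by $x_d$, and divide column $a$ by $\lambda$. The result differs from $t_+$ by at most $(3/\Lambda)e^{-\Lambda|t|/3}$. Averaging over the grid in $x_1$, the mean square of this difference is $\lesssim\Lambda^{-2}(\Lambda^{-1}+h^2)\lesssim h^3/C^2$.

Consequently, $\mathbf K$ has an approximation of rank $r_\varepsilon(\mathbf W^{(b)})+1$ with rms error $O(\varepsilon+h^{3/2}/C)$. Choose $C$ large and $h=C\varepsilon^{2/3}$. This error is then below the threshold of Lemma 4.4, so
$$r_\varepsilon(\mathbf W^{(b)})+1>c\,\omega h^{-m}\gtrsim h^{-(d-1)}\min\{\ln b,\ 1/h\}.$$
For small $\varepsilon$, this is the required bound. □

## 5 MIXTURES OF ACTIVITY PATTERNS

Theorem 4.1 shows that low rank of the logarithms is tied to one snapshot length. We now place the structure on the weights. Call $\mathbf W$ a **$d$-mixture** if
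$$w(v,j)=\sum_{a=1}^dp_{va}q_{ja},\qquad p_{va},q_{ja}\ge0 .$$
Here $q_{\cdot a}$ is a pattern over time, and $p_{va}$ is the participation of node $v$ in it. Merging adds rows of $q$, so $\mathbf W^{(b)}$ is again a $d$-mixture with the same $p$.

For $d=1$, the temporal matrix has rank at most two. This is the additive structure behind the link between TPASim and preferential attachment in [1, Lemma 4.2]. For larger $d$, we have the following.

**Theorem 5.1.** *Fix $d\ge2$. For $0<\varepsilon\le1/2$, the maximum of $r_\varepsilon(\mathbf W)$ over regular $d$-mixtures is*
$$\Theta\big(\varepsilon^{-2(d-1)/(d+1)}\big).$$
*The upper bound is attained by a subspace that depends only on $p$, $L$ and $\varepsilon$, and that approximates each column with relative error at most $\varepsilon$.*

### 5.1 Upper Bound

Let $\Xi=\{\xi\in\mathbb Z^d:\sum_a\xi_a=0\}$ and $\Pi(\xi)=\prod_a\max\{1,|\xi_a|\}$.

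**Lemma 5.2.** *For $\lambda\ge1$, there are $O(\lambda^{(d-1)/d})$ vectors $\xi\in\Xi$ with $\Pi(\xi)\le\lambda$. The sum of $1/\Pi(\xi)$ over the remaining $\xi\in\Xi$ is $O(\lambda^{-1/d})$.*

*Proof.* The coordinate of largest modulus is determined by the others. Let $x$ be the second largest modulus. There are $O(\lambda^{(d-1)/d})$ vectors with $x\le\lambda^{1/d}$.

For larger $x$, fix $\theta\in((d-1)/d,1)$ and bound the indicator of $\Pi\le\lambda$ by $(\lambda/\Pi)^\theta$. The two largest coordinates contribute at least $x^2$ to $\Pi$, and the other $d-2$ range over $[-x,x]$. The count is therefore
$$\lesssim\lambda^\theta\sum_{x>\lambda^{1/d}}x^{-2\theta+(d-2)(1-\theta)}\lesssim\lambda^{(d-1)/d}.$$
The second claim follows by summing over the ranges $2^i\lambda<\Pi\le2^{i+1}\lambda$. □

Put $\gamma=\frac12+\frac1{d-1}$. Distances between functions on a finite node set are measured in rms.

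**Lemma 5.3.** *Let $\alpha_v\in[-R,R]^d$ be finitely many vectors, and let $r\ge1$ be real. There is a subspace $H$ of dimension $O(r)$ such that, for every $\beta\in[-R,R]^d$, the function $v\mapsto\max_a(\alpha_{va}+\beta_a)$ is within $O(Rr^{-\gamma})$ of $H$.*

*Proof.* We include the constants in $H$. After shifting and scaling, we may assume $\alpha_v,\beta\in[0,1/8]^d$, so that $u=\alpha_v+\beta\in[0,1/4]^d$.

On the circle $\mathbb R/\mathbb Z$, let $\chi_1$ be the indicator of $[0,1/4]$, and let $\chi_2,\dots,\chi_d$ be the indicator of $[0,1/2]$. These arcs, shifted by $u_1,\dots,u_d$, intersect in $[\max_au_a,\,u_1+1/4]$. Hence
$$\max_au_a=u_1+\tfrac14-\Phi(u),\qquad\Phi(u)=\int_0^1\prod_a\chi_a(s-u_a)\,ds .$$
The function $\Phi$ is continuous on the $d$-torus. Its Fourier coefficient at $\xi$ vanishes outside $\Xi$. On $\Xi$ it equals $\prod_a\hat\chi_a(-\xi_a)$, which has modulus at most $1/\Pi(\xi)$. By Lemma 5.2, the Fourier series converges absolutely to $\Phi$.

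Let $\lambda=r^{d/(d-1)}$ and $e_\xi(v)=e^{2\pi i\langle\xi,\alpha_v\rangle}$. Put into $H$ the function $\alpha_{v1}$ and the $O(r)$ functions $e_\xi$ with $\Pi(\xi)\le\lambda$. It remains to approximate the tail of the series. Define
$$\tau=\sum_{\Pi(\xi)>\lambda}\frac1{\Pi(\xi)}\lesssim r^{-1/(d-1)},\qquad Tc=\sum_{\Pi(\xi)>\lambda}\frac{c_\xi\,e_\xi}{\sqrt{\Pi(\xi)}} .$$
The operator $T$ does not depend on $\beta$ and has Hilbert–Schmidt norm $\sqrt\tau$. For each $\beta$, the tail equals $Tc$ for some $c$ with $\|c\|_2\le\sqrt\tau$.

Add the top $\lceil r\rceil$ left singular vectors of $T$ to $H$. The remaining singular values are at most $\sqrt{\tau/r}$, so the error is at most $\tau/\sqrt r\lesssim r^{-\gamma}$. Passing to real and imaginary parts at most doubles the dimension. □

*Proof of the upper bound in Theorem 5.1.* Partition the nodes into at most $2^d$ classes by the support of $p_v$. On one class, each column is either zero or has all entries in $[L,2L]$. It suffices to find, for each class, a subspace of dimension $O(r)$ within $O(Lr^{-\gamma})$ of every non-zero column. Taking the direct sum with $r=\Theta(\varepsilon^{-1/\gamma})$ then proves the bound, because $1/\gamma=2(d-1)/(d+1)$.

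Fix a class. Rescale each pattern used by the class so that $\max_vp_{va}=1$, and set $q_{ja}=0$ for the unused patterns. For a non-zero column $j$, put $\alpha_{va}=\ln p_{va}\le0$ and $\beta_a=\ln q_{ja}\le2L$, allowing the value $-\infty$. Let $G_1,\dots,G_d$ be independent standard Gumbel variables, shifted to have mean zero. The Gumbel identity states that
$$\mathbf W[v,j]=\ln\sum_ae^{\alpha_{va}+\beta_a}=\mathbb E\max_a(\alpha_{va}+\beta_a+G_a). \tag{3}$$

For $i\ge0$, let $E_i$ be the event $2^i\le1+\|G\|_\infty<2^{i+1}$. It has probability $O(e^{-2^i})$. On $E_i$, the maximum in (3) is at least $L-\ln d-2^{i+1}$.

Set $R_i=2L+\ln d+2^{i+2}=O(2^iL)$. Raise to $-R_i$ every $\alpha_{va}$ and every $\beta_a+G_a$ that lies below $-R_i$. An altered term is at most $-R_i+2L+2^{i+1}=-\ln d-2^{i+1}$, so the maximum is unchanged. Both vectors now lie in $[-R_i,R_i]^d$.

For each $i$ with $2^i\le r$, apply Lemma 5.3 to the altered $\alpha_v$ with parameter $r/2^i$. Let $H$ be the sum of the resulting subspaces. It has dimension $O(r)$ and does not depend on $q$. On $E_i$, the maximum in (3) is within $O(2^iL(2^i/r)^\gamma)$ of $H$. This also holds when $2^i>r$, since the maximum is itself $O(2^iL)$.

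Distance to a subspace is convex. By (3), the distance from the column to $H$ is thus
$$\lesssim Lr^{-\gamma}\sum_{i\ge0}e^{-2^i}2^{i(1+\gamma)}\lesssim Lr^{-\gamma}.\qquad\square$$

### 5.2 Lower Bound

*Proof of the lower bound in Theorem 5.1.* Let $K\ge1$ be an integer and $N=K^{d-1}$. Index the rows by $x\in\{0,\dots,K\}^{d-1}\times\{0,1\}$ and the $N$ columns by $y\in\{0,\dots,K-1\}^{d-1}\times\{0\}$. Put
$$\mathbf M[x,y]=2K+\max_a(x_a-y_a)\in[2K,3K].$$
For a column index $y'$, form the row combination
$$(\mathbf D\mathbf M)[y',y]=\sum_{e\in\{0,1\}^d}(-1)^{e_1+\dots+e_d}\,\mathbf M[y'+e,y].$$
If a coordinate $a$ of the integer vector $y'-y$ is not maximal, then $\mathbf M[y'+e,y]$ does not depend on $e_a$, and the sum vanishes. The last coordinate is zero, so all coordinates are maximal only when $y'=y$. In that case the sum is $-1$.

Hence $\mathbf D\mathbf M=-\mathbf I_N$, while $\|\mathbf D\|\le2^d$. All $N$ singular values of $\mathbf M$ are therefore at least $2^{-d}$. Since $\|\mathbf M\|_F\lesssim KN$, every approximation of rank at most $N/2$ has relative error $\gtrsim\sqrt N/(KN)=K^{-(d+1)/2}$.

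Now let $\mathbf W[x,y]=\ln\sum_ae^{\Lambda(2K+x_a)}e^{-\Lambda y_a}$. This is a $d$-mixture, and $\mathbf W/\Lambda\to\mathbf M$ as $\Lambda\to\infty$. For large $\Lambda$, it is regular, satisfies Lemma 3.3, and has the same error bound up to a factor of two. Taking $K=\lfloor c\,\varepsilon^{-2/(d+1)}\rfloor$ with $c$ small gives
$$r_\varepsilon(\mathbf W)>N/2\gtrsim\varepsilon^{-2(d-1)/(d+1)}.\qquad\square$$

## 6 ARBITRARY GRAPHS AT A FIXED DIMENSION

Finally, we keep the dimension $r$ fixed and drop the assumptions on rank and range. The embedding captures the similarity mass $\operatorname{tr}(\mathbf Z\mathbf Z^\top)=\|(\mathbf W)_r\|_F^2$. Merging $b$ identical snapshots with large entries divides this mass by about $b$. We show that the worst possible further loss is of order $\sqrt r$.

**Theorem 6.1.** *For every temporal matrix and all $b\ge2$ and $r\ge1$,*
$$\|(\mathbf W)_r\|_F^2\le b\sqrt r\,\|(\mathbf W^{(b)})_r\|_F^2 .$$
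*The factor is optimal up to an absolute constant, even for regular matrices.*

**Lemma 6.2.** *If $0\le\mathbf A\le\mathbf B$ entrywise, then $\sum_{i\le r}\sigma_i(\mathbf A)^2\le\sigma_1(\mathbf B)\sum_{i\le r}\sigma_i(\mathbf B)$.*

*Proof.* Let $\mathbf M=(\mathbf A)_r=\mathbf U\mathbf\Sigma\mathbf V^\top$ be a reduced SVD, and put $E=\|\mathbf M\|_F^2=\langle\mathbf A,\mathbf M\rangle$. Let $p_v$ and $q_j$ be the row and column norms of $\mathbf M$. Define $\mathbf N[v,j]=\mathbf M[v,j]^2/(p_vq_j)$, omitting zero rows and columns. By Cauchy–Schwarz,
$$E^2\le\langle\mathbf B,|\mathbf M|\rangle^2\le(p^\top\mathbf Bq)\,\langle\mathbf B,\mathbf N\rangle\le\sigma_1(\mathbf B)\,E\,\langle\mathbf B,\mathbf N\rangle .$$
Since $\mathbf Nq=p$ and $\mathbf N^\top p=q$, the Schur test gives $\|\mathbf N\|\le1$.

Let $x_v$ and $y_j$ be the rows of $\mathbf U\mathbf\Sigma^{1/2}$ and $\mathbf V\mathbf\Sigma^{1/2}$. Then $\mathbf N[v,j]=\langle x_v\otimes x_v/p_v,\ y_j\otimes y_j/q_j\rangle$. Cauchy–Schwarz gives $\|x_v\|^2\le p_v\|\mathbf U[v,\cdot]\|$, so $\sum_v\|x_v\|^4/p_v^2\le r$. The same holds for the $y_j$. Hence $\mathbf N$ has trace norm at most $r$.

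By von Neumann's trace inequality, these two norm bounds give $\langle\mathbf B,\mathbf N\rangle\le\sum_{i\le r}\sigma_i(\mathbf B)$. □

*Proof of Theorem 6.1.* Let $\mathbf B$ repeat each column of $\mathbf W^{(b)}$ exactly $b$ times. Then $0\le\mathbf W\le\mathbf B$ and $\sigma_i(\mathbf B)=\sqrt b\,\sigma_i(\mathbf W^{(b)})$. The inequality follows from Lemma 6.2 and $\sigma_1\sum_{i\le r}\sigma_i\le\sqrt r\sum_{i\le r}\sigma_i^2$.

For tightness, let $s=r^{-1/4}$, and for $x,y\in\{\pm1\}^r$ put $\mathbf P_\pm[x,y]=\prod_i\frac{1\pm sx_iy_i}{2}$. A character of degree $\ell$ is an eigenvector of $\mathbf P_\pm$ with eigenvalue $(\pm s)^\ell$. Odd degrees cancel in the sum, so
$$\|(\mathbf P_+)_r\|_F^2\ge rs^2=\sqrt r,\qquad\|(\mathbf P_++\mathbf P_-)_r\|_F^2\le4+4rs^4=8 .$$

Replace each $x$ and each $y$ by $n$ copies. Independently assign each cell to a $0/1$ matrix $\mathbf A_+$ with probability $\mathbf P_+[x,y]$, to $\mathbf A_-$ with probability $\mathbf P_-[x,y]$, and otherwise to neither. As $n\to\infty$, the fluctuations of $\mathbf A_\pm$ have operator norm $o(n)$ with probability tending to one.

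Form each group of snapshots from $\lfloor b/2\rfloor$ copies of a column of $L\mathbf A_+$ and as many copies of the matching column of $L\mathbf A_-$, adding a zero column if $b$ is odd. Take $L\ge\max\{1,\ln b\}$ large enough for Lemma 3.3. The supports of $\mathbf A_+$ and $\mathbf A_-$ are disjoint, so $\mathbf W^{(b)}=(L+\ln\lfloor b/2\rfloor)(\mathbf A_++\mathbf A_-)$. The ratio of captured masses is at least $(1-o(1))\lfloor b/2\rfloor\sqrt r/32$. □

## 7 CONCLUSION AND DISCUSSION

In this paper, we determine the worst-case embedding dimension of LTGE under snapshot merging in two models of regular temporal matrices. Low rank of the logarithms leads to an exponent that grows linearly in $d$. Low nonnegative rank of the weights leads to an exponent below two. For arbitrary temporal matrices, we find the order of the largest possible loss at a fixed dimension.

The two upper bounds on dimension tolerate multiplicative noise. If each weight changes by a factor of at most $e^{\eta}$ in either direction, so does each merged weight. The temporal matrix then changes by at most $\eta/L$ in relative Frobenius norm at every coarser resolution.

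The constants in Theorems 4.1 and 5.1, as proved here, grow at least exponentially in $d$, so these theorems describe growth in $1/\varepsilon$ for fixed $d$. The lower-bound graphs use very many parallel edges, since $L$ grows as $\varepsilon$ decreases. We do not determine the sharp dependence on $d$, or the sharp dimension for a prescribed $L$.
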